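\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}

\title{A short convergence proof for acceptance-rejection with low-discrepancy sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The acceptance-rejection method can be driven by a low-discrepancy sequence in place of random numbers. A theorem of Nguyen and \"Okten states that the discrepancy of the accepted points with respect to the target distribution then tends to zero. We give a short proof that needs only the definition of discrepancy and the mean value theorem. A comparison with two rectangles shows that the limiting error on an initial interval, as a function of the right endpoint, has derivative zero. The same comparison gives an error bound and the extension to random vectors.
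\end{abstract}

\section{Introduction}

Monte Carlo simulation turns uniform random numbers into samples from other distributions, often by proposing candidates and rejecting some of them. In the quasi-Monte Carlo (QMC) method the input is a deterministic low-discrepancy sequence \cite{Nied}, so the probabilistic justification of rejection no longer applies. Low discrepancy controls the number of points in each rectangle, whereas the accepted points are those under a curve. A convergence proof has to bridge this gap.

Moskowitz and Caflisch \cite{MC} and Wang \cite{Wang} studied smoothed forms of rejection in QMC. Nguyen and \"Okten \cite[Theorem 2.1]{NO} proved convergence of the unsmoothed algorithm for a general proposal density, and they attribute the case of a uniform proposal to \cite[Theorem 2.4]{Wang}. Zhu and Dick \cite{ZD1,ZD2,ZD3} obtained rates of convergence for particular inputs, under geometric conditions on the acceptance region. Owen \cite[Section 9.1]{Owen} gives a recent overview.

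The proof in \cite{NO} is the simplest earlier one known to us. It considers the part of the acceptance region that produces candidates below a fixed number $\alpha$, and it rests on three facts. The boundary of this set has measure zero. A uniformly distributed sequence visits every set with such a boundary with limiting frequency equal to its area. The area is found by an iterated integral and a change of variables. The second fact is a general theorem, and it is what bridges the gap between rectangles and curves. The outcome is convergence for each fixed $\alpha$. Since the discrepancy is a supremum over $\alpha$, a fourth fact is used implicitly: P\'olya's theorem that pointwise convergence of distribution functions to a continuous one is uniform.

The proof in this paper uses none of these four facts. It estimates the error on a single vertical strip and concludes that the limiting error has derivative zero. The supremum over $\alpha$ is carried along from the start, and no partition or truncation of the domain is needed. The ingredients are classical. Bracketing a count between counts for simpler sets goes back to Weyl \cite{Weyl}. Trapping an increment between two rectangles and differentiating is the usual proof of the fundamental theorem of calculus, and is the basis of Gillman's treatment of the integral \cite{Gillman}. Our contribution is to apply this device to the upper limit of the maximal counting error.

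Section \ref{sec:ar} contains the whole proof. Section \ref{sec:err} records two by-products, on which the proof does not depend.

\section{The acceptance-rejection algorithm}\label{sec:ar}

Let $f$ be a target density and $g$ a proposal density on $(a,b)$, where $-\infty\le a<b\le\infty$. Denote their distribution functions by $F$ and $G$. Suppose that $C=\sup f/g$ is finite and put $h=f/(Cg)$, so that
\[
hg=f/C,\qquad 0\le h\le 1,\qquad C\ge1 .
\]
We make the two assumptions used in the proof in \cite{NO}: $G$ is strictly increasing, and $\varphi=h\circ G^{-1}$ is continuous on $(0,1)$. We set $G^{-1}(0)=a$ and $G^{-1}(1)=b$.

Write $A(S;P)$ for the number of terms of a finite list $P$ that lie in $S$. For a sequence $\omega=((u_i,v_i))_{i\ge1}$ in $(0,1)^2$, let $\omega_N$ be the list of its first $N$ terms. Its discrepancy is
\[
D_N=\sup_R\left|\frac{A(R;\omega_N)}{N}-\Vol(R)\right|,
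\]
where $R$ runs over all products of two subintervals of $[0,1]$. By inclusion and exclusion, $D_N$ is at most four times the star discrepancy. The only property of a low-discrepancy sequence that we need is $D_N\to0$.

\medskip
\noindent\textbf{Algorithm 1: QMC acceptance-rejection \cite{NO}.}
\begin{enumerate}
\item Take a low-discrepancy sequence $\omega$ in $(0,1)^2$.
\item For $i=1,2,\dots$, form the candidate $G^{-1}(u_i)$. Keep it if $v_i\le\varphi(u_i)$, and discard it otherwise.
\end{enumerate}

Let $Q_{\kappa(N)}$ be the list of the $\kappa(N)$ points accepted among the first $N$ candidates. When $\kappa(N)\ge1$, its $F$-star discrepancy is
\[
D_F^*(Q_{\kappa(N)})=\sup_{\alpha\in[a,b]}
\left|\frac{A([a,\alpha);Q_{\kappa(N)})}{\kappa(N)}-F(\alpha)\right|.
\]

\begin{theorem}[Nguyen and \"Okten]\label{main}
As $N\to\infty$, we have $\kappa(N)/N\to1/C$ and $D_F^*(Q_{\kappa(N)})\to0$.
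\end{theorem}

\begin{proof}
For $t\in[0,1]$ put
\begin{align*}
e_N(t)&=\frac{\#\{i\le N: u_i<t,\ v_i\le\varphi(u_i)\}}{N}-\frac{F(G^{-1}(t))}{C},\\
L(t)&=\limsup_{N\to\infty}\ \sup_{0\le r\le t}|e_N(r)|\ \le 1 .
\end{align*}
Fix $0\le x<y\le1$, and let $m$ and $M$ be the infimum and supremum of $\varphi$ on $[x,y]\cap(0,1)$. Let $t\in[x,y]$.

Among the points with $u_i\in[x,t)$, all those in $[x,t)\times[0,m]$ are accepted, and none outside $[x,t)\times[0,M]$ is. So from $x$ to $t$ the first fraction in $e_N$ grows by an amount between $m(t-x)-D_N$ and $M(t-x)+D_N$. The second grows by the integral of $hg$ over $(G^{-1}(x),G^{-1}(t))$, which is between $m(t-x)$ and $M(t-x)$. Therefore
\begin{equation}\label{strip}
|e_N(t)-e_N(x)|\le (M-m)(y-x)+D_N\qquad(x\le t\le y).
\end{equation}
Thus $\sup_{[0,y]}|e_N|$ exceeds $\sup_{[0,x]}|e_N|$ by at most the right side of \eqref{strip}. Letting $N\to\infty$ gives
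\[
0\le\frac{L(y)-L(x)}{y-x}\le M-m .
\]
Since $M-m\le1$, the function $L$ is continuous on $[0,1]$. Since $\varphi$ is continuous, $M-m\to0$ as $[x,y]$ shrinks to a point of $(0,1)$, so $L'=0$ on $(0,1)$. By the mean value theorem, $L(1)=L(0)=0$. In other words, $e_N\to0$ uniformly.

Hence $\kappa(N)/N=1/C+e_N(1)\to1/C$. As $G^{-1}(u_i)<\alpha$ is equivalent to $u_i<G(\alpha)$, we also have
\begin{equation}\label{ratio}
\frac{A([a,\alpha);Q_{\kappa(N)})}{\kappa(N)}
=\frac{F(\alpha)+Ce_N(G(\alpha))}{1+Ce_N(1)},
\end{equation}
and this tends to $F(\alpha)$ uniformly in $\alpha$.
\end{proof}

In \cite{NO}, the continuity of $\varphi$ appears in the proof rather than in the statement. Some condition of this kind is necessary. Take $g=1$ on $(0,1)$, and take $f=1$ except at the countably many points $u_i<1/2$, where $f=0$. Then $F$ is uniform, but no candidate below $1/2$ is accepted, so $D_F^*(Q_{\kappa(N)})\ge1/2$.

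Nguyen and \"Okten also remark, without giving a proof, that the theorem extends to random vectors. Theorem \ref{vector} below proves such an extension and relaxes both assumptions.

\section{Error bounds}\label{sec:err}

Adding the strip estimate over a partition, instead of differentiating it, bounds the error for finite $N$. Bounds in terms of oscillations over a partition are standard in QMC; see Niederreiter \cite{Nied2} and \cite[Section 3]{NO}.

\begin{theorem}\label{rate}
In the setting of Section \ref{sec:ar}, suppose that $h$ has finite total variation $V$ on $(a,b)$. If $\kappa(N)\ge1$, then
\[
D_F^*(Q_{\kappa(N)})\le 2C\bigl(2\sqrt{VD_N}+D_N\bigr).
\]
\end{theorem}

\begin{proof}
Let $p\in[0,1]$ be the left side of \eqref{ratio}. Clearing the denominator gives
\[
p-F(\alpha)=C\bigl(e_N(G(\alpha))-p\,e_N(1)\bigr),
\]
so $D_F^*(Q_{\kappa(N)})\le2C\sup|e_N|$. Divide $[0,1]$ into $k$ equal intervals. The oscillations $M-m$ of $\varphi$ on them add up to at most $V$. Since $e_N(0)=0$, summing \eqref{strip} gives $\sup|e_N|\le V/k+kD_N$. Take $k=\lfloor\sqrt{V/D_N}\rfloor+1$.
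\end{proof}

For any sequence with $D_N=O(N^{-1}(\log N)^2)$, the bound is $O(N^{-1/2}\log N)$. Better rates are known under more specific hypotheses. Zhu and Dick obtain $O(N^{-1/2})$ for nets and pseudo-convex acceptance regions \cite{ZD1}. They obtain $O(N^{-2/3})$ for Fibonacci lattices, a uniform proposal, and twice continuously differentiable densities with nonvanishing curvature \cite{ZD3}.

We turn to random vectors. Let $g$ and $f=Chg$ be densities on $\mathbb R^s$, with $0\le h\le1$. Replace $G^{-1}$ by a map $T=(T_1,\dots,T_s):(0,1)^s\to\mathbb R^s$ that carries the uniform distribution to the distribution with density $g$, and put $\varphi=h\circ T$. Run Algorithm 1 with points $(u_i,v_i)\in(0,1)^s\times(0,1)$ whose discrepancy $D_N$, now taken over boxes, tends to zero. The $F$-star discrepancy is taken over the sets $B_\alpha=\prod_{j=1}^s(-\infty,\alpha_j)$ with $\alpha\in(-\infty,\infty]^s$, where $F(\alpha)=\int_{B_\alpha}f$.

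\begin{theorem}\label{vector}
If $T$ and $\varphi$ are continuous almost everywhere, then $\kappa(N)/N\to1/C$ and $D_F^*(Q_{\kappa(N)})\to0$.
\end{theorem}

\begin{proof}
Put $\psi=\varphi\cdot(1_{B_\alpha}\circ T)$, so that $\int\psi=F(\alpha)/C$. Since $v_i>0$, the candidate $T(u_i)$ is accepted and lies in $B_\alpha$ exactly when $v_i\le\psi(u_i)$. Partition $(0,1)^s$ into $k^s$ cubes of side $1/k$. Let $J_k(u)$ be the cube containing $u$, and write $\osc_J=\sup_J-\inf_J$. On each cube $J$, compare with the boxes $J\times[0,\inf_J\psi]$ and $J\times[0,\sup_J\psi]$, as in \eqref{strip}. Adding over the cubes gives
\[
\left|\frac{A(B_\alpha;Q_{\kappa(N)})}{N}-\frac{F(\alpha)}{C}\right|
\le k^sD_N+\int\osc_{J_k(u)}\psi\,du .
\]
Let $\delta>0$. If $\diam T(J_k(u))<\delta$ and $|T_j(u)-\alpha_j|\ge\delta$ for every $j$, then $1_{B_\alpha}\circ T$ is constant on $J_k(u)$, so the oscillation of $\psi$ there is at most that of $\varphi$. In all other cases it is at most $1$. The integral is therefore at most
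\[
\int\osc_{J_k(u)}\varphi\,du+\Vol\{u:\diam T(J_k(u))\ge\delta\}
+\sum_{j=1}^s\sup_{c\in\mathbb R}\Vol\{|T_j-c|<\delta\},
\]
which does not depend on $\alpha$. The first two terms tend to zero as $k\to\infty$, by almost everywhere continuity and bounded convergence. The last tends to zero with $\delta$, because each $T_j$ has a density and hence a uniformly continuous distribution function.

Letting $N\to\infty$, then $k\to\infty$, then $\delta\to0$, we find that $A(B_\alpha;Q_{\kappa(N)})/N\to F(\alpha)/C$ uniformly in $\alpha$. The choice $\alpha=(\infty,\dots,\infty)$ gives $\kappa(N)/N\to1/C$, and division finishes the proof.
\end{proof}

Taking $T$ to be the identity gives the case of a uniform proposal on the cube. Taking $s=1$ and $T(u)=\inf\{x:G(x)\ge u\}$ removes the assumption that $G$ is strictly increasing, since a monotone map is continuous almost everywhere.

\section{Conclusions}

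The convergence of QMC acceptance-rejection follows from the single estimate \eqref{strip}. On a vertical strip, the accepted fraction and its intended value lie between the areas of the same two rectangles, up to the discrepancy of the input. The limiting error therefore has derivative zero and vanishes. This gives uniform convergence directly, on bounded and unbounded intervals alike, without any theorem on the uniform distribution of points in curved regions.

\begin{thebibliography}{99}

\bibitem{Gillman}
L. Gillman, \emph{An axiomatic approach to the integral}, Amer. Math. Monthly 100 (1993), 16--25.

\bibitem{MC}
B. Moskowitz and R. E. Caflisch, \emph{Smoothness and dimension reduction in quasi-Monte Carlo methods}, Math. Comput. Modelling 23 (1996), 37--54.

\bibitem{NO}
N. Nguyen and G. \"Okten, \emph{The acceptance-rejection method for low-discrepancy sequences}, Monte Carlo Methods Appl. 22 (2016), no.~2, doi:10.1515/mcma-2016-0104. References in the text are to the preprint arXiv:1403.5599 (2014).

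\bibitem{Nied}
H. Niederreiter, \emph{Random Number Generation and Quasi-Monte Carlo Methods}, SIAM, Philadelphia, 1992.

\bibitem{Nied2}
H. Niederreiter, \emph{Error bounds for quasi-Monte Carlo integration with uniform point sets}, J. Comput. Appl. Math. 150 (2003), 283--292.

\bibitem{Owen}
A. B. Owen, \emph{Randomized quasi-Monte Carlo integration}, arXiv:2608.17143 (2026).

\bibitem{Wang}
X. Wang, \emph{Improving the rejection sampling method in quasi-Monte Carlo methods}, J. Comput. Appl. Math. 114 (2000), 231--246.

\bibitem{Weyl}
H. Weyl, \emph{\"Uber die Gleichverteilung von Zahlen mod.\ Eins}, Math. Ann. 77 (1916), 313--352.

\bibitem{ZD1}
H. Zhu and J. Dick, \emph{Discrepancy bounds for deterministic acceptance-rejection samplers}, Electron. J. Stat. 8 (2014), 678--707; arXiv:1307.1185.

\bibitem{ZD2}
H. Zhu and J. Dick, \emph{Discrepancy estimates for acceptance-rejection samplers using stratified inputs}, arXiv:1408.1742 (2014).

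\bibitem{ZD3}
H. Zhu and J. Dick, \emph{A discrepancy bound for deterministic acceptance-rejection samplers beyond $N^{-1/2}$ in dimension 1}, arXiv:1510.05351 (2015).

\end{thebibliography}

\end{document}
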